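\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{One bump or many: localized retrieval in binary attractor networks at small extensive load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the low-temperature equilibrium states of a binary Hebbian network that stores sparse patterns on a ring of $N$ neurons. The connections are random, with mean degree $d$, a non-increasing profile and a finite range $\ell$ that is at most a small fraction of $N$. The number $p$ of patterns is at least a power of $N$ and may be a small fixed multiple of $d$. When the total activity is held below that of the patterns, we prove that the network forms exactly one bump, retrieving one pattern, if $\ell$ exceeds a constant times $\sqrt{N\log N}$. This scale is sharp. As the range decreases, the active region splits into $2,3,\dots$ domains of equal length, each retrieving one pattern, and their length approaches a deterministic value of order $\ell^2/\log p$. The lengths and the transition points are determined up to a relative error that vanishes with the load, the temperature and $\ell/N$. Well inside the one-bump regime, every stored pattern has a bump with a lifetime exponential in $\ell$. In the same regime a fixed threshold, above an explicit lower limit, gives no equilibrium bump however it is tuned.
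\end{abstract}

\maketitle

\section{Introduction}

An associative network with distance-dependent connections can retrieve a memory in one region while the rest of it stays silent. Such bumps were found by Roudi and Treves for threshold-linear units \cite{RT1,RT2}, and they also occur in networks of integrate-and-fire neurons \cite{ABT}. They allow one network to represent both the identity and the position of an object \cite{RT3}. It has been suggested that different memories could be retrieved in different places at once \cite{RT2}, and simulations of nearly ordered networks do end in pieces of several patterns \cite{MAK}.

Koroutchev and Korutcheva \cite{KK} asked for the minimal conditions under which binary neurons form bumps. From a replica-symmetric calculation, truncated to the first Fourier modes, and from simulations, they concluded that the essential condition is a mismatch between the activities of learning and retrieval. They imposed it through a term linear in the activity. These analyses are not rigorous, and neither are the related replica theories of spatial maps \cite{MR,Cen}. They also do not say how many bumps form.

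The closest rigorous work is that of Bovier, Gayrard and Picco \cite{BGP} on the one-dimensional Kac--Hopfield model, with unbiased patterns, no activity constraint and range $\ell$. For $p/\ell\to0$ they showed that the retrieved pattern is constant over lengths $o(\ell^2)$, and they remarked that a small positive load could be allowed. They expected the pattern to change over longer distances, but did not prove that it ever does. The free energy of the fully connected model has recently been computed \cite{Ali}, but that model has no geometry.

Here we answer the question of \cite{KK} for equilibrium states with a sparse code, at small extensive load and low temperature. The answer includes the number and the sizes of the retrieved regions.

The neurons $i\in\mathbb Z_N$ have states $n_i\in\{0,1\}$, and $\sigma_i=n_i-\frac12$. The patterns $\chi_i^\mu\in\{0,1\}$, $1\le\mu\le p$, are independent with mean $f\in(0,\frac12)$. We put
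\[
s=\sqrt{f(1-f)},\qquad z_i^\mu=(\chi_i^\mu-f)/s,\qquad z_i=(z_i^1,\dots,z_i^p),
\]
and write $\chi^0\equiv0$ for the silent state. The connections $c_{ij}=c_{ji}\in\{0,1\}$ are independent, with mean $dK_{ij}\le1$. The kernel $K_{ij}=K(|i-j|)$ depends on the distance along the ring and satisfies
\[
K(0)=0,\qquad A/\ell\ge K(1)\ge K(2)\ge\dots,\qquad K(r)=0\ \ (r>\ell),\qquad \sum_jK_{ij}=1 .
\]
In particular $d\le2\ell$. A truncated Gaussian and the regular ring lattice are examples. To avoid rounding, $\ell$ is a power of two dividing $N$. The Hamiltonians are
\begin{equation}
H=-\frac1d\sum_{i<j}c_{ij}\,(z_i\cdot z_j)\,\sigma_i\sigma_j,\qquad H^R=H+R\sum_in_i .
\end{equation}
Up to normalization, $H^R$ is the model of \cite{KK} with sparsity $|a|=1-2f$, the rarer state being called active.

We compare two ensembles. At \emph{fixed threshold}, $P^R\propto e^{-\beta H^R}$. At \emph{fixed activity}, $P_U\propto e^{-\beta H}$ on the configurations with $\sum_in_i=U=\lfloor\theta fN\rfloor$, where $0<\theta<1$ measures the mismatch.

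The numbers $f$, $\theta$, $A\ge1$ and $\gamma\in(0,1)$ are fixed, and $C$ denotes constants that depend only on them. All other parameters may depend on $N$. We call them \emph{$\alpha$-admissible} if
\begin{equation}
N^\gamma\le p\le\alpha d,\qquad \ell\le\alpha N,\qquad \beta\ge1/\alpha .
\end{equation}
The number $\alpha$ is small but stays fixed as $N\to\infty$. A property holds \emph{typically} if, with probability $1-o(1)$ over patterns and connections, it fails with Gibbs probability at most $e^{-b\beta\ell}$, where $b>0$ does not depend on $N$ or $\beta$. Taking $\beta\ge N$ then gives the property for every ground state.

Cut the ring into \emph{blocks} of $\ell$ sites and fix a resolution $\rho\le f/10$. A block has \emph{label} $\mu\in\{0,\dots,p\}$ if $n$ differs from $\chi^\mu$ on at most $\rho\ell$ of its sites. With high probability no block can have two labels. A block without a label is \emph{undecided}, and $q$ is the number of undecided blocks.

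Ignoring the undecided blocks, group the others into maximal cyclic runs with a common label. A \emph{domain} is the arc from the first to the last block of a run, or the whole ring if there is only one run. Blocks and domains are \emph{silent} if their label is $0$ and \emph{retrieving} otherwise. Let $L_1,\dots,L_k$ be the lengths of the retrieving domains.

\begin{theorem}[Fixed activity]\label{t1}
For every sufficiently small $\rho$ there are $\alpha>0$ and $C_\rho$ with the following property. For $\alpha$-admissible parameters there is a deterministic length $L_*$, with
\[
C^{-1}\ell^2/\log p\le L_*\le C\ell^2/\log p ,
\]
such that, with $\Lambda=\theta N/L_*$, the following hold typically under $P_U$. There is a silent domain, $q\le C_\rho(1+\Lambda)$, $q\ell\le\rho N$, $|\sum_jL_j-\theta N|\le C\rho N$, and
\begin{equation}\label{main}
Q:=\sum_{j=1}^k\Bigl(\sqrt{L_j/L_*}-1\Bigr)^2\le\min_{k'\ge1}\bigl(\sqrt\Lambda-\sqrt{k'}\bigr)^2+C\sqrt\rho\,(1+\Lambda).
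\end{equation}
\end{theorem}

The length $L_*$ is defined in Eq.~(\ref{Lstar}). The parameter $\Lambda$ is of order $N\log N/\ell^2$, and (\ref{main}) fixes the geometry for small, intermediate and large $\Lambda$.

\begin{corollary}\label{c1}
Let $\Lambda_k=\frac14(\sqrt k+\sqrt{k+1})^2$. Fix $\delta>0$ and $k\ge1$, and take $\rho$ small enough in Theorem~\ref{t1}.

(i) Suppose that $\Lambda\le\Lambda_k-\delta$ and, if $k\ge2$, that $\Lambda\ge\Lambda_{k-1}+\delta$. Then typically there are exactly $k$ retrieving domains, each of length $(1\pm\delta)\theta N/k$. For $k=1$ this is a single bump on a silent background.

(ii) If $\Lambda\ge1/\rho$, typically there are $(1\pm\delta)\Lambda$ retrieving domains, and all but a fraction $\delta$ of them have length $(1\pm\delta)L_*$.
\end{corollary}

Equilibrium favours the patterns with the lowest free energy. In the one-bump regime the others are stored as well.

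\begin{theorem}[Every pattern has a long-lived bump]\label{t2}
In Theorem~\ref{t1} assume $\Lambda\le\rho$. Let $\mathcal B_\mu$ be the set of configurations that satisfy its conclusions and have exactly one retrieving domain, with label $\mu$. There is $b>0$ such that, with probability $1-o(1)$, the following holds for all $1\le\mu\le p$. The set $\mathcal B_\mu$ is nonempty. Any Markov chain that preserves $P_U$ and changes at most two neurons per step, started from $P_U(\,\cdot\,|\mathcal B_\mu)$, stays in $\mathcal B_\mu$ for $e^{b\beta\ell}$ steps with probability at least $1-e^{-b\beta\ell}$.
\end{theorem}

The linear term behaves differently from the constraint.

\begin{theorem}[Fixed threshold]\label{t3}
Let $R_c=(1-f)/2$. For every sufficiently small $\rho$ there are $t,\alpha>0$ such that the following hold for $\alpha$-admissible parameters.

(i) Let $N\log N\le\alpha\ell^2$, and let $R\ge\frac12-f$ be deterministic, possibly depending on $N$. Then typically under $P^R$ there is no bump: either all but a fraction $\rho$ of the blocks are silent, or all but a fraction $\rho$ are retrieving.

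(ii) Let $R_c-2t\le R\le R_c-t$. Then typically under $P^R$ all but a fraction $\rho$ of the blocks are retrieving, and $Q\le C+C\sqrt\rho\,N/L_*$.
\end{theorem}

For $\ell\ll\sqrt{N\log N}$, part (ii) gives a mosaic of many domains although the activity matches that of the patterns.

The main difficulty is one of scale. A boundary between domains costs an energy of order $\ell$. The crosstalk of the other patterns contributes an energy proportional to $N$, which can be larger by a power of $N$. Uniform bounds on the crosstalk, in the manner of Newman \cite{New}, cannot resolve this. We therefore never compute the bulk free energies. We show that they are additive up to a small multiple of $\ell$, so that they cancel between competing arrangements, and we then identify their leading fluctuation. The block approximation follows \cite{BGP}, and the balance between walls and fluctuations is that of Imry and Ma \cite{IM}.

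In section \emph{Analytical analysis} we estimate the free energies of domains and walls. In section \emph{Formation of bumps} we combine these estimates and prove the theorems. Section \emph{Discussion} compares the results with earlier work and states their limits.

\section{Analytical analysis}

We fix $\rho$ first. The symbol $\eps$ denotes quantities, at least $\alpha$, that may depend on $\rho$ and may change from line to line. They tend to zero with $\alpha+|R-R_c|$, uniformly over admissible parameters once $N$ is large. In particular, $\eps$ may be taken smaller than any constant chosen in terms of $\rho$.

Let $M$ be the largest power of two not exceeding $\alpha^{-1/2}$, and cut each block into $M$ equal \emph{cells}. An \emph{arc} is a union of consecutive cells, and it is \emph{short} if its length is at most $\ell$. An \emph{interval} is a union of consecutive blocks. The ring cut open between two blocks also counts as an interval, with the interactions across the cut dropped. We write $\av_B$ for the average over $i\in B$.

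Let $\bar K$ be $K$ averaged over each pair of cells, and put $\Delta_{ij}=c_{ij}/d-\bar K_{ij}$. The total variation of $K$ is at most $4A/\ell$, so
\begin{equation}\label{Kbar}
\sum_j|K_{ij}-\bar K_{ij}|\le C/M,\qquad\sum_j(K_{ij}-\bar K_{ij})^2\le C/(M\ell).
\end{equation}

\subsection{Estimates on the disorder}

We use the following two inequalities. If $Z$ has independent centred coordinates bounded by $1/s$, the Hanson--Wright inequality \cite[Thm.~6.2.1]{Ver} states that
\begin{equation}\label{HW}
\Pr(|Z^TaZ-\E Z^TaZ|>t)\le2\exp\bigl[-C^{-1}\min(t^2/\|a\|_F^2,\,t/\|a\|)\bigr].
\end{equation}
If a symmetric $N\times N$ matrix $X$ has independent centred entries bounded by $b$, and the variances in each row sum to at most $v$, then \cite[Cor.~3.12, Rem.~3.13]{BvH}
\begin{equation}\label{BvH}
\Pr(\|X\|>C\sqrt v+t)\le Ne^{-t^2/(Cb^2)}.
\end{equation}

\begin{lemma}\label{l1}
With probability at least $1-\exp(-N^{\gamma/3})$ the following hold.

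(a) On every arc $B$, the Gram matrix of $1,z^1,\dots,z^p$ under $\av_B$ is within $\eps$ of the identity in operator norm. For all unit $v\in\mathbb R^p$ and all $t\in\mathbb R$,
\[
|\av_B(v\cdot z_i-t)_+-\E(v\cdot z_1-t)_+|\le\eps .
\]

(b) For all $i\ne j$ we have $|z_i\cdot z_j|\le d^{3/4}$. For all $i$ we have $\sum_jc_{ij}\le2d$ and $\sum_j(c_{ij}+dK_{ij})(z_i\cdot z_j)^2\le\eps d^2$.

(c) For all short arcs $x,y$ and all configurations,
\[
\sum_{i\in x}\Bigl(\sum_{j\in y}\Delta_{ij}\sigma_j\,z_i\cdot z_j\Bigr)^2+\sum_{i\in x}\Bigl|\sum_{j\in y}\Delta_{ij}\sigma_jz_j\Bigr|^2\le\eps\ell .
\]
\end{lemma}

\begin{proof}
(a) It suffices to treat cells, for which $p/|B|\le2\sqrt\alpha$. The first claim is the standard bound for sample covariances of sub-Gaussian vectors \cite[Sec.~4.6]{Ver}. For fixed $t$, the difference in the second claim has sub-Gaussian increments in $v$, of size $C|v-v'|/\sqrt{|B|}$. By Dudley's bound \cite[Thm.~8.1.6]{Ver}, its supremum is at most $C\sqrt{p/|B|}$ outside probability $2e^{-p}$. A finite grid handles $|t|\le M$. For $|t|>M$ use $(|x|-|t|)_+\le x^2/M$ and the first claim.

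(b) The first two bounds follow from the Hoeffding and Chernoff inequalities. By (a), $\sum_jK_{ij}(z_i\cdot z_j)^2\le Cp$. Given the patterns, $\sum_jc_{ij}(z_i\cdot z_j)^2$ therefore has mean at most $C\alpha d^2$ and terms at most $d^{3/2}$. Chernoff's inequality gives the third bound.

(c) Write $\Delta=(c/d-K)+E$ with $E=K-\bar K$. Given the patterns, the matrix $(c_{ij}/d-K_{ij})z_i\cdot z_j$ has entries bounded by $d^{-1/4}$ and row variances at most $C\alpha$. By (\ref{BvH}) its norm is at most $C\sqrt\alpha$.

For the contribution of $E$, fix $\sigma$ and a unit vector $w\in\mathbb R^x$. The quadratic form $\sum w_iE_{ij}\sigma_j\,z_i\cdot z_j$ has mean at most $C\alpha\sqrt\ell$ in absolute value. Its matrix consists of $p$ copies of a matrix whose squared Frobenius norm is at most $C/(M\ell)$. By (\ref{HW}), it deviates by more than $C\sqrt{\ell/M}$ with probability at most $2e^{-4\ell}$. A union bound over $2^\ell$ configurations and a $\frac12$-net of at most $5^\ell$ vectors $w$ controls the first sum.

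By (\ref{BvH}) and (\ref{Kbar}), $\|\Delta\|\le C\sqrt\alpha$. Given the connections, the second sum is a quadratic form made of $p$ copies of a positive semidefinite matrix, of norm at most $C\alpha$ and trace at most $C\ell/d$. By (\ref{HW}) it exceeds $C\alpha\ell$ with probability at most $2e^{-4\ell}$. Take the union over $\sigma$, and finally over the arcs.
\end{proof}

Deterministic estimates below are made on this event. All energies are bounded by a power of $N$, so its complement is negligible in expectations. By (a), two different $\chi^\mu$ disagree on at least $(f-\eps)\ell$ sites of each block.

\subsection{The pure states}

For an arc $B$ define the activity, the overlap vector and their potential by
\[
u_B=\av_Bn_i,\qquad m_B=\av_Bn_iz_i,\qquad V_B=(1-f)u_B-|m_B|^2 .
\]
Let $e_1,\dots,e_p$ be the coordinate vectors and $e_0=0$. By Lemma~\ref{l1}(a), if $n=\chi^\mu$ on $B$, then $|m_B-se_\mu|\le\eps$ and $|V_B|\le\eps$. Changing a fraction $\delta$ of the neurons of $B$ changes $m_B$ by at most $2\sqrt\delta$.

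The next lemma shows that no mixture of patterns competes with these states. The coupling in its proof comes from the spectral method for intersecting families \cite{Fri}. Its last assertion is a qualitative statement of Friedgut--Kalai--Naor type \cite{FKN}.

\begin{lemma}\label{l2}
For every arc $B$ and every configuration, with $u=u_B$,
\begin{equation}\label{V}
V_B+\eps\ge\begin{cases}u(u-f),&u\ge f,\\ (1-2f)\,u(f-u)/f,&u\le f.\end{cases}
\end{equation}
For each $\delta>0$ there is $\delta'>0$ such that, for small $\eps$, $V_B\le\delta'$ implies that $n$ differs from some $\chi^\mu$, $0\le\mu\le p$, on at most $\delta|B|$ sites of $B$.
\end{lemma}

\begin{proof}
Bessel's inequality and Lemma~\ref{l1}(a) give $|m_B|^2\le u(1-u)+\eps$. This is the first case.

For the second, choose a unit $v$ with $v\cdot m_B=|m_B|$. Let $\chi$ be a fresh random vector of $p$ pattern bits, let $z=(\chi-f)/s$, and put $X=v\cdot z$. Choose $t$ and a function $0\le g(\chi)\le1$ with $\E g=u$, such that $g=1$ on $\{X>t\}$ and $g=0$ on $\{X<t\}$. Then
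\[
|m_B|\le tu+\av_B(v\cdot z_i-t)_+\le tu+\E(X-t)_++\eps=\E gX+\eps\le\sqrt{W_1}+\eps ,
\]
where $W_j$ is the Fourier weight of $g$ at level $j$.

Couple two copies $\chi,\chi'$, independently in each coordinate, so that $\chi^\mu\chi'^\mu=0$. The correlation of a coordinate is $-r$, with $r=f/(1-f)<1$. Since $\sum_jW_j\le u$ and $W_0=u^2$,
\[
0\le\E g(\chi)g(\chi')=\sum_j(-r)^jW_j\le u^2-rW_1+r^2(u-u^2-W_1).
\]
Hence $W_1\le fu+(1-2f)u^2/f$, which gives the second case.

Now let $V_B\le\delta'$, and let $o(1)$ tend to zero with $\delta'+\eps$. By (\ref{V}), either $u=o(1)$ and we are done, or $u=f+o(1)$ and $|m_B|=s+o(1)$. In the latter case, expanding the square gives
\begin{equation}\label{affine}
\av_B(n_i-f-s\,v\cdot z_i)^2=o(1).
\end{equation}
Let $z_\pm$ be the two possible values of a coordinate of $z$. The function $\operatorname{dist}(x,\{z_\pm\})$ is a linear combination of $1$, $x$ and three functions $(x-t)_+$. So (\ref{affine}) and Lemma~\ref{l1}(a) give $\E\operatorname{dist}(X,\{z_\pm\})=o(1)$. The moments of $X$ are bounded uniformly in $v$, and the Cauchy--Schwarz inequality yields
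\[
o(1)=\E\,X(X-z_+)(X-z_-)=\frac{1-2f}{s}\Bigl(\sum_\mu v_\mu^3-1\Bigr).
\]
Since $\max_\mu v_\mu\ge\sum_\mu v_\mu^3$, we have $|v-e_\mu|=o(1)$ for some $\mu$. Then (\ref{affine}) gives $\av_B(n_i-\chi_i^\mu)^2=o(1)$.
\end{proof}

\subsection{Local energy}

For arcs $x,y$ put
\[
\Phi(x,y)=\frac12\sum_{i\in x,\,j\in y}\Bigl[RK_{ij}(n_i+n_j)-\frac{c_{ij}}d(z_i\cdot z_j)\sigma_i\sigma_j\Bigr],\qquad H_B=\Phi(B,B).
\]
Thus $H^R$ is the sum of $\Phi(x,y)$ over ordered pairs of equal or adjacent blocks.

\begin{lemma}\label{l3}
Let $x,y$ be short arcs.

(a) $-\eps\ell\le\Phi(x,y)\le C\ell$. If $n=\chi^\mu$ on $x\cup y$ for some $0\le\mu\le p$, then $|\Phi(x,y)|\le\eps\ell$.

(b) Changing at most $\delta\ell$ neurons changes $\Phi(x,y)$ by at most $(C\sqrt\delta+\eps)\ell$.

(c) For each $\delta>0$ there is $\psi(\delta)>0$ such that the following holds for small $\eps$. If $B$ is an arc of length $\ell$ or $2\ell$, and $n$ differs from every $\chi^\mu$ on more than $\delta\ell$ sites of $B$, then $H_B\ge\psi(\delta)\ell$.
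\end{lemma}

\begin{proof}
Write $m_i,V_i$ for the values on the cell containing $i$. By Lemma~\ref{l1}(c) and (\ref{Kbar}), replacing both $c/d$ and $K$ by $\bar K$ in $\Phi$ costs at most $\eps\ell$. On a cell, $\av\sigma_iz_i$ is within $\eps$ of the overlap vector. Since $R_c=(1-f)/2$, we obtain
\begin{equation}\label{cell}
\Bigl|\Phi(x,y)-\frac14\sum_{i\in x,\,j\in y}K_{ij}\bigl[V_i+V_j+|m_i-m_j|^2\bigr]\Bigr|\le\eps\ell .
\end{equation}
Parts (a) and (b) follow from Lemma~\ref{l2}, the remarks before it, and Jensen's inequality.

For (c), let $r_0=\lfloor\ell/(4A)\rfloor$. From $\frac12\le r_0A/\ell+\ell K(r_0)$ we get $K(r)\ge1/(4\ell)$ for $1\le r\le r_0$. Cut $B$ into at most $C$ parts with lengths between $r_0/4$ and $r_0/2$. Comparing neighbouring parts gives
\[
\sum_{i,j\in B}K_{ij}|m_i-m_j|^2\ge C^{-1}\sum_{i\in B}|m_i-m_B|^2 .
\]
Also $\sum_{j\in B}K_{ij}\ge C^{-1}$ for $i\in B$, and $\av_B(V_i+|m_i-m_B|^2)=V_B$. Hence $H_B\ge(V_B/C-\eps)\ell$, and Lemma~\ref{l2} applies.
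\end{proof}

\subsection{Free energy of a domain}

For an interval $I$, let $\Omega_\mu(I)$ be the set of configurations on $I$ in which every block has label $\mu$. Put
\[
F_\mu(I)=-\frac1\beta\log\sum_{n\in\Omega_\mu(I)}e^{-\beta H_I(n)},\qquad X_\mu(I)=\sum_{i\in I}z_i^\mu,\qquad X_0=0,\qquad\kappa=\frac{sf}2 .
\]

\begin{lemma}\label{l4}
If an interval is the union of two disjoint intervals $I$ and $I'$, then
\begin{equation}\label{add}
|F_\mu(I\cup I')-F_\mu(I)-F_\mu(I')|\le\eps\ell .
\end{equation}
There are deterministic numbers $\varphi_0$ and $\varphi_1=\dots=\varphi_p$, of absolute value at most $\eps$, such that with probability $1-o(1)$, for all $\mu$ and $I$,
\begin{equation}\label{bulk}
\bigl|F_\mu(I)-\varphi_\mu|I|-\kappa X_\mu(I)\bigr|\le\eps\ell+\eps\sqrt{|I|\log N}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Additivity.} The lower bound on $F_\mu(I\cup I')$ follows from $\Phi\ge-\eps\ell$. For the upper bound, it is enough to show that forcing an end block of an interval to equal $\chi^\mu$ raises $F_\mu$ by at most $\eps\ell$. Two such blocks can then be joined by Lemma~\ref{l3}(a).

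Fix $\delta<\rho$ and an integer $D'$ so large that $D'\psi(\delta)\ell$ exceeds twice the upper bound on $\Phi$. We map each configuration to one with a pure last block, as follows.
\begin{itemize}
\item If $I$ has at most $D'+1$ blocks, overwrite all of them by $\chi^\mu$.
\item Otherwise inspect the $D'$ blocks before the last. If one of them has at most $\delta\ell$ errors, overwrite everything after it. The new junction costs at most $(C\sqrt\delta+\eps)\ell$.
\item If none has, overwrite all $D'+1$ blocks. By Lemma~\ref{l3}(c), the energy released pays for the new junction.
\end{itemize}
In each case the energy rises by at most $C(\sqrt\delta+D'\eps)\ell$. The map is at most $2^{(D'+1)\ell}$-to-one, which costs at most $(D'+1)\ell/\beta$. Since $\delta$ is arbitrary, (\ref{add}) follows.

\emph{The mean.} Let $\varphi_\mu N$ be the expected free energy of the cut ring. Lemma~\ref{l3}(a) gives $|\varphi_\mu|\le\eps$. The quantity $a(x)=\E F_\mu(I)-\varphi_\mu|I|$ depends only on the number $x$ of blocks in $I$. It is additive up to $\eps\ell$, and it vanishes at $x=0$ and $x=N/\ell$.

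Let $|a|$ be largest at $x$, and let $y=\min(x,N/\ell-x)$. Then $|a(y)|\ge|a(x)|-\eps\ell$ and $|a(x)|\ge|a(2y)|\ge2|a(y)|-\eps\ell$. Hence $|a|\le3\eps\ell$ everywhere.

\emph{Local fields.} For $i\in I$, with all sums over $j\in I$, put
\[
h_i=\frac1d\sum_jc_{ij}\sigma_jz_j,\qquad\lambda_i=\sum_jK_{ij},\qquad r_i=h_i-s\lambda_ie_\mu .
\]
Let $\mathcal N$ be the number of sites of $I$ where $n_i\ne\chi_i^\mu$. For every configuration,
\begin{equation}\label{field}
\sum_{i\in I}\bigl[|r_i|^2+(z_i\cdot r_i)^2\bigr]\le\eps|I|+C\mathcal N .
\end{equation}
To see this, write
\[
r_i=\sum_j\Delta_{ij}\sigma_jz_j+s\Bigl(\sum_j\bar K_{ij}-\lambda_i\Bigr)e_\mu+\sum_j\bar K_{ij}(\sigma_jz_j-se_\mu).
\]
The first term is controlled by Lemma~\ref{l1}(c) and the second by (\ref{Kbar}). The third is constant on cells and is, up to $\eps$, a weighted average of the vectors $m_j-se_\mu$. Its squared norms therefore sum to at most $\eps|I|+C\mathcal N$. By Lemma~\ref{l1}(a), so do the squares of its products with $z_i$.

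Let $\langle\cdot\rangle$ be the Gibbs average on $\Omega_\mu(I)$. We have $\langle H_I\rangle\le F_\mu(I)+|I|/\beta\le\eps|I|$. By Lemma~\ref{l3}(a,c), for any fixed $\delta<\rho$ the mean fraction of blocks with more than $\delta\ell$ errors is at most $\eps/\psi(\delta)$. Hence
\begin{equation}\label{few}
\langle\mathcal N\rangle\le\eps|I| .
\end{equation}

\emph{Fluctuations.} Let $Y$ be a function of independent variables, and let $Y'$ denote its value after one of them is resampled. Put $\mathcal V=\sum\E'(Y-Y')_+^2$, summed over the variables, and let $\mathcal M$ bound all the $(Y-Y')_+$. By \cite[Thms.~2 and 4]{BBLM}, for $r\ge2$,
\begin{equation}\label{mom}
\|Y-\E Y\|_r\le C\sqrt r\,\|\sqrt{\mathcal V}\|_r+Cr\|\mathcal M\|_r .
\end{equation}
Describe a configuration by the set of sites where it differs from $\chi^\mu$. In these coordinates $\Omega_\mu(I)$ does not depend on the disorder. Put $S=H_I-\kappa\sum_i\lambda_iz_i^\mu$, with no subtraction if $\mu=0$, and $Y=\beta^{-1}\log\sum e^{-\beta S}$. Jensen's inequality gives $Y-Y'\le\langle S'-S\rangle$. There are three kinds of variables.

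Resampling $c_{ij}$ changes it with probability at most $c_{ij}+dK_{ij}$, and then changes $S$ by at most $|z_i\cdot z_j|/d$. By Lemma~\ref{l1}(b), these variables contribute at most $\eps|I|$ to $\mathcal V$.

Changing $\chi_i^\nu$, with $\nu\ne\mu$, changes $S$ by at most $C|r_i^\nu|$.

Changing $\chi_i^\mu$ also flips $n_i$. The terms of $H_I$ that involve the site $i$ are
\[
R\lambda_in_i-\sigma_iz_i^\mu h_i^\mu-\sigma_ig_i,\qquad g_i=z_i\cdot r_i-z_i^\mu r_i^\mu ,
\]
and neither $h_i$ nor $g_i$ changes. If $n_i=\chi_i^\mu$, then $n_i=f+sz_i^\mu$ and $\sigma_iz_i^\mu=s+(\frac12-f)z_i^\mu$. The displayed expression is then affine in $z_i^\mu$, with slope
\[
s\lambda_i\bigl(R-\tfrac12+f\bigr)-\bigl(\tfrac12-f\bigr)r_i^\mu-sg_i .
\]
At $R=R_c$ the first term is $\kappa\lambda_i$, which cancels in $S$. So $S$ changes by at most $\eps+C|r_i^\mu|+C|g_i|$. If $n_i\ne\chi_i^\mu$, the same bound holds with a constant added.

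By (\ref{field}) and (\ref{few}), $\mathcal V\le\eps|I|$. By Lemma~\ref{l1}(b), $\mathcal M\le Cd^{3/4}$. Take $r=8\log N$ in (\ref{mom}); the complement of the event of Lemma~\ref{l1} contributes $o(1)$ to both norms. Markov's inequality then gives
\[
|Y-\E Y|\le\eps\sqrt{|I|\log N}+\eps\ell
\]
outside probability $N^{-8}$. We take the union over $\mu$ and $I$. Finally, $\lambda_i=1$ except in the two end blocks. By Hoeffding's inequality, $\sum\lambda_iz_i^\mu$ differs from $X_\mu(I)$ by at most $C\sqrt{\ell\log N}\le\eps\ell$, for all $\mu$ and $I$, with probability $1-o(1)$.
\end{proof}

The difference $\varphi_1-\varphi_0$ is a smooth function of $R$. Its derivative is the difference between the mean activities of the two phases, up to end effects, and is at least $f/2$. At $R_c$ the difference is at most $\eps$ in absolute value. It therefore has a unique zero $R_*$, with $|R_*-R_c|\le\eps$. We write $\varphi$ for the common value of $\varphi_0$ and $\varphi_1$ at $R_*$.

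\subsection{Walls}

Let $D\ge3$ be an integer depending on $\rho$, to be fixed shortly. For labels $\mu\ne\nu$, take an arc $J$ of length $D\ell$ if one of the labels is $0$, and of length $2D\ell$ otherwise. Consider the configurations on $J$ that equal $\chi^\mu$ on the first $\ell$ sites, equal $\chi^\nu$ on the last $\ell$ sites, and have $v$ active neurons in between. Let $W_{\mu\nu}(J,v)$ be $-\beta^{-1}\log\sum e^{-\beta H_J}$ over these configurations. At $R=R_c$ define
\begin{equation}\label{Lstar}
\tau_0\ell=\min_v\E W_{10}(J,v),\qquad\tau_1\ell=\min_v\E W_{12}(J,v),\qquad L_*=\frac{2\tau_1^2\ell^2}{\kappa^2\log p}.
\end{equation}
By symmetry, these two values cover all positions and all pairs of labels. Moving $R$ away from $R_c$ changes $W$ by at most $\eps\ell$.

\begin{lemma}\label{l5}
With probability $1-o(1)$, $|W_{\mu\nu}(J,v)-\E W_{\mu\nu}(J,v)|\le\eps\ell$ for all $\mu,\nu,J,v$. Moreover $C^{-1}\le\tau_0,\tau_1\le C$, with $C$ independent of $D$, and $\tau_1\le2\tau_0+\eps$.
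\end{lemma}

\begin{proof}
Apply (\ref{mom}) as before, summing over the interior neurons. The bound (\ref{field}) with label $0$ holds on $J$ and gives $\mathcal V\le CD\ell$. Again $\mathcal M\le Cd^{3/4}$. There are at most $N^5$ choices of $\mu,\nu,J,v$, so the first claim follows.

An abrupt change from $\chi^\mu$ to $\chi^\nu$ has energy at most $(C+CD\eps)\ell$, which gives the upper bounds. For the lower bounds, cut $J$ into arcs of length $\ell$ and label them at resolution $f/10$. Either one is undecided, or two neighbours have different labels. In both cases Lemma~\ref{l3} gives $H_J\ge(\psi(f/10)-CD\eps)\ell$, and the entropy contributes at most $2D\ell/\beta$. The last claim follows by concatenating a wall from $1$ to $0$ with a wall from $0$ to $2$.
\end{proof}

We now write $\psi=\psi(\rho)$ and fix $D$ so that $(D-1)\psi/4$ exceeds the upper bound on $\tau_0$ and $\tau_1$. Put $\Gamma=N/L_*=\Lambda/\theta$. We shall use
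\begin{equation}\label{scales}
\kappa\sqrt{2L\log p}=2\tau_1\ell\sqrt{L/L_*},\qquad\sqrt{N\log N}\le C\ell\sqrt\Gamma,\qquad\ell/L_*\le\eps .
\end{equation}

\subsection{The best pattern for an interval}

By (\ref{bulk}), an interval gains $\kappa T(I)$ by choosing its best pattern, where $T(I)=\max_{1\le\mu\le p}(-X_\mu(I))$. We need to know that little more can be gained by also choosing the intervals.

\begin{lemma}\label{l6}
With probability $1-o(1)$, $|X_\mu(I)|\le C\sqrt{|I|\log N}$ for all $\mu$ and all sets $I$ of consecutive sites. Moreover, for all $k$ and all disjoint intervals $I_1,\dots,I_k$,
\[
\Bigl|\sum_jT(I_j)-\sum_j\sqrt{2|I_j|\log p}\Bigr|\le\eps\sqrt{kN\log N}.
\]
\end{lemma}

\begin{proof}
The first claim follows from Hoeffding's inequality. For $|I|\ge\alpha\ell/2$ we have
\[
\E T(I)=(1+o(1))\sqrt{2|I|\log p}
\]
uniformly. The upper bound comes from the moment generating function. The lower bound comes from Cram\'er's moderate deviation estimate and the independence of the $p$ patterns.

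Given $k$, divide the ring into $\lceil k/\alpha\rceil$ nearly equal parts. There are at most $3^{\lceil k/\alpha\rceil}$ families of disjoint unions of consecutive parts. For one such family, changing the vector $z_i$ changes $\sum_jT(I_j)$ by at most $1/s$. By McDiarmid's inequality, this sum deviates from its mean by more than $\alpha\sqrt{kN\log N}$ with probability at most $2N^{-2s^2\alpha^2k}$. Summed over families and over $k$, these probabilities are $o(1)$.

For arbitrary intervals, shrink each to the union of the parts it contains. By the first claim, both sums change by at most $Ck\sqrt{(\alpha N/k)\log N}$.
\end{proof}

\section{Formation of bumps}

From now on the disorder satisfies Lemmas~\ref{l1} and \ref{l4}--\ref{l6}.

\subsection{The weight of a profile}

A \emph{profile} $\omega$ specifies the label of each block, or that it is undecided. Its \emph{pieces} are the maximal runs of adjacent blocks with one label. Between consecutive pieces lies a \emph{gap} of $g\ge0$ undecided blocks. A gap is a \emph{wall} if the labels on its two sides differ, and the wall is \emph{short} if $g\le D-2$.

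Let $w$ be the number of walls and $q'$ the number of undecided blocks outside short walls. Then $q\le q'+Dw$, $w\le2k$ and $k\le w+1$, and there are at most $w+q'+1$ pieces. Let $L=\sum_jL_j$. Let $\mathcal T$ be the sum over the walls of $\tau_0$ or $\tau_1$, according to their type.

\begin{proposition}\label{p1}
For every profile, $\sum_{n\in\omega}e^{-\beta H^R(n)}\le N^{-3(w+q+1)}e^{-\beta G(\omega)}$, where
\[
G(\omega)=\varphi_0(N-L)+\varphi_1L+\ell\Bigl[\mathcal T-2\tau_1\sum_j\sqrt{L_j/L_*}+\frac{\psi q'}8-C\sqrt\rho\,(w+1+\Gamma)\Bigr].
\]
Furthermore $\sum_\omega N^{-3(w+q+1)}\le1$.
\end{proposition}

\begin{proof}
Write $H^R$ as the sum of $H_I$ over the pieces and of one term for each gap. The gap term contains the $\Phi$'s inside the gap and at its ends. We bound it below by its minimum over the states of the two bordering blocks, so that the sum over configurations factorizes. If all blocks have the same label, we cut the ring at a cost $\eps\ell$. If none has a label, the whole ring is one gap.

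For a gap with $g\ge1$, Lemma~\ref{l3} bounds the energy below by $(g\psi-Cg\eps)\ell$. The sum over its $2^{g\ell}$ configurations thus has free energy at least $g\psi\ell/2$. For a wall that is not short, this is at least $(\tau+g\psi/4)\ell$ by the choice of $D$. Here $\tau$ is the tension of that wall.

For a short wall, replace the two bordering blocks by the exact patterns, and extend the result by pure blocks to the length used in (\ref{Lstar}). By Lemma~\ref{l3}, the energy of this arc exceeds the gap term by at most $C\sqrt\rho\,\ell$. Summing over $v$ and using Lemma~\ref{l5}, the gap has free energy at least $(\tau-C\sqrt\rho)\ell$.

Apply (\ref{bulk}) to the pieces. By the Cauchy--Schwarz inequality and (\ref{scales}), the errors total at most $\eps\ell(w+q'+1+\Gamma)$. Filling in the undecided blocks changes the sum of the terms $\varphi_\mu|I|+\kappa X_\mu(I)$ by at most $\eps q\ell$, so we may sum over domains instead of pieces. By Lemma~\ref{l6} and (\ref{scales}), the terms $\kappa X_\mu$ sum to at least
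\[
-2\tau_1\ell\sum_j\sqrt{L_j/L_*}-\eps\ell(k+\Gamma).
\]
The factor $N^{3(w+q+1)}$ costs at most $\eps\ell(w+q+1)$ in free energy. All the errors are absorbed in the last two terms of $G$.

A profile is determined by its undecided blocks and by the starting point and label of each domain. So at most $N^{q+2(w+1)}$ profiles have given $w$ and $q$, which proves the last claim.
\end{proof}

\subsection{Trial states of prescribed activity}

The measure $P_U$ is unchanged if $H$ is replaced by $H^R$. We take $R=R_*$, where the two phases have the same bulk free energy. Let $Q_*\le1$ be the minimum in (\ref{main}).

\begin{proposition}\label{p2}
There is a set of configurations of activity exactly $U$ whose total weight $\sum e^{-\beta H^{R_*}}$ is at least $e^{-\beta G_*}$, where
\[
G_*=\varphi N+\ell\bigl[2\tau_0-\tau_1+\tau_1(Q_*-\Lambda)+C\sqrt\rho\,(1+\Lambda)\bigr].
\]
If $\Lambda\le\rho$, then for each $\mu\ge1$ there is such a set in which every configuration has a block with label $\mu$.
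\end{proposition}

\begin{proof}
Let $k\le\Lambda+1$ attain $Q_*$, so that $k\ell\le\eps N$. Let $L'$ be the largest multiple of $\ell$ with $k(L'+2D\ell)\le(\theta-4\rho/f)N$. Then $L'=(1-O(\rho))\theta N/k$.

Lay out, in order, a wall of $D$ blocks and then $k$ intervals $I_1,\dots,I_k$ of length $L'$, separated by walls of $2D$ blocks. Give $I_j$ a label $\mu_j$ that attains $T(I_j)$. If two neighbouring labels agree, fill the wall between them with that pattern. Prolong $I_k$ by $x$ blocks. Follow it by a segment of $D+1$ blocks, and let the rest of the ring be a silent interval.

The segment consists of $y$ cells equal to $\chi^{\mu_k}$, a wall from $\mu_k$ to $0$, and $M-y$ cells equal to $0$, where $0\le y\le M$. The pair $(x,y)$ will be used to adjust the activity.

We first prescribe the activity of every part. In each wall we use the value of $v$ that attains (\ref{Lstar}). In $I_1,\dots,I_{k-1}$ we use a most probable value, which costs at most $\beta^{-1}\log(N+1)$ each.

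In the two intervals of variable length we need values that vary slowly with $x$. Let $I^x$ be $I_k$ prolonged by $x$ blocks, and let $I$ be the longest of these intervals. By (\ref{add}) and Lemma~\ref{l3}(a), the marginal on $I^x$ of the Gibbs measure on $\Omega_{\mu_k}(I)$ has density at most $e^{2\beta\eps\ell}$ with respect to the Gibbs measure on $\Omega_{\mu_k}(I^x)$. Call a value of the activity of $I^x$ \emph{poor} if it has probability below $e^{-3\beta\eps\ell}$ under the latter measure.

A sample on $I$ has a poor activity on some $I^x$ with probability at most $N(N+1)e^{-\beta\eps\ell}<1$. Choose one configuration for which no such activity is poor, and let $v_x$ be its activity on $I^x$. Prescribing $v_x$ costs at most $3\eps\ell$. The increment $v_{x+1}-v_x$ differs by at most $\rho\ell$ from the number of active sites of $\chi^{\mu_k}$ in the added block. We treat the silent interval in the same way.

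The total activity is now a function of $(x,y)$. It changes by at most $\ell/M$ when $y$ increases by one, and by at most $2\rho\ell$ from $(x,M)$ to $(x+1,0)$. At $x=0$ it is at most
\[
(f+2\rho)(\theta-4\rho/f)N+\rho N+\eps N<U .
\]
Once $kL'+x\ell\ge(\theta+4\rho/f)N$, it is at least $(f-2\rho)(\theta+4\rho/f)N>U$. So for some $(x,y)$ with $x\ell\le C\rho N$ it is within $2\rho\ell$ of $U$. Remove the discrepancy by flipping at most $2\rho\ell$ neurons in the first block of $I_1$. This costs $C\sqrt\rho\,\ell$ in energy, and the map is at most $2^\ell$-to-one.

It remains to add up the free energies. There are $O(k)$ junctions, each costing at most $C\sqrt\rho\,\ell$ by Lemma~\ref{l3}(a,b). The walls cost at most $(2\tau_0+(k-1)\tau_1+k\eps)\ell$. The prolongation of $I_k$ changes $X_{\mu_k}$ by at most $C\sqrt{\rho N\log N}$. By (\ref{bulk}), Lemma~\ref{l6} and (\ref{scales}), the intervals contribute at most
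\[
\varphi N-2\tau_1\ell\sqrt{k\Lambda}+C\sqrt\rho\,(1+\Lambda)\ell .
\]
Since $k-2\sqrt{k\Lambda}=Q_*-\Lambda$, the first claim follows.

If $\Lambda\le\rho$, then $k=1$ and $|X_\mu(I_1)|\le C\sqrt\rho\,\ell$ for every $\mu$. Any label may therefore be used.
\end{proof}

\subsection{Fixed activity}

\begin{proof}[Proof of Theorem~\ref{t1}]
Consider a profile that is compatible with activity $U$. Counting active neurons gives
\begin{equation}\label{lever}
|L-\theta N|\le C(\rho N+q\ell).
\end{equation}
Suppose it has $k\ge1$ retrieving and $k_0\ge1$ silent domains. By Lemma~\ref{l5},
\[
\mathcal T=2k_0\tau_0+(k-k_0)\tau_1\ge2\tau_0+(k-1)\tau_1-\eps w .
\]
If one kind of domain is missing, then $\mathcal T\ge(k-1)\tau_1$. In that case the constraint forces $q\ge N/(C\ell)$, hence $w+q'\ge1/(CD\alpha)$. So in all cases
\[
\mathcal T\ge2\tau_0+(k-1)\tau_1-\eps(w+q').
\]

By the definition of $Q$, we have $k-2\sum_j\sqrt{L_j/L_*}=Q-L/L_*$. By (\ref{lever}) and (\ref{scales}), $L/L_*\le(1+C\rho)\Lambda+\eps q$. The inequality $1\le2(x-1)^2+2x^2$ gives $w\le2k\le4Q+4\Gamma$. Inserting these bounds in Propositions~\ref{p1} and \ref{p2}, we find
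\begin{equation}\label{compare}
\frac{G(\omega)-G_*}\ell\ge\tau_1(Q-Q_*)+\frac{\psi q'}{10}-C\sqrt\rho\,(Q+1+\Lambda).
\end{equation}

Recall that $Q_*\le1$ and $\tau_1\ge C^{-1}$. For small $\rho$, the right side is at least $\sqrt\rho$ unless both (\ref{main}) and $q'\le C_\rho(1+\Lambda)$ hold, with suitable constants. The profiles that violate either condition therefore have total weight at most $e^{-\beta\sqrt\rho\,\ell}e^{-\beta G_*}$.

For the other profiles $w\le C(1+\Lambda)$. Hence $q\le C_\rho(1+\Lambda)$, after enlarging $C_\rho$, and so $q\ell\le\eps N$. Then (\ref{lever}) gives the claim about $L$, and both kinds of domain are present.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Let $k'$ be the actual number of retrieving domains. Put $x_j=\sqrt{L_j/L_*}$, $\Lambda'=\sum_jx_j^2=(1+O(\rho))\Lambda$ and $\bar x=\sqrt{\Lambda'/k'}$. Then
\[
Q=\bigl(\sqrt{\Lambda'}-\sqrt{k'}\bigr)^2+\frac1{\bar x}\sum_j(x_j-\bar x)^2 .
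\]
In case (i), $k$ is the unique minimizer in (\ref{main}), by a margin that depends only on $\delta$ and $k$. For small $\rho$ this forces $k'=k$, and it bounds the second term by $O(\sqrt\rho)$. This gives the lengths for $k\ge2$. For $k=1$ the length is already given by Theorem~\ref{t1}.

In case (ii), $Q\le C\sqrt\rho\,\Lambda$. The identity gives $k'=(1+O(\rho^{1/4}))\Lambda$, and Markov's inequality applied to $\sum_j(x_j-1)^2$ gives the lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
For $\Lambda\le\rho$ and small $\rho$, the conclusions of Theorem~\ref{t1} force $k=1$. The complement $\mathcal C$ of $\bigcup_\mu\mathcal B_\mu$ thus has weight at most $e^{-\beta\sqrt\rho\,\ell}e^{-\beta G_*}$. The set given by Proposition~\ref{p2} for the label $\mu$ lies in $\mathcal B_\mu\cup\mathcal C$. Hence $\mathcal B_\mu$ has weight at least $\frac12e^{-\beta G_*}$.

Configurations in $\mathcal B_\mu$ and $\mathcal B_\nu$ differ on at least $N/C$ sites, so the chain can leave $\mathcal B_\mu$ only through $\mathcal C$. At each time its law is at most $P_U/P_U(\mathcal B_\mu)$. It therefore visits $\mathcal C$ within $t$ steps with probability at most $2te^{-\beta\sqrt\rho\,\ell}$. Take $b=\sqrt\rho/3$.
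\end{proof}

\subsection{Fixed threshold}

\begin{proof}[Proof of Theorem~\ref{t3}]
Choose $t<\frac12$ so small that Proposition~\ref{p1} holds for $|R-R_c|\le2t$ and all small $\alpha$. We first treat $|R-R_c|\ge t$. In this step $\eps$ refers to the estimates at $R_c$, and $\alpha$ is small compared with $t$.

If $R\ge R_c+t$, then $H^R(n)-H^R(0)\ge t\sum_in_i-\eps N$. There are only $2^N$ configurations, so typically $\sum_in_i\le\eps N$. Almost all blocks are then silent.

If $\frac12-f\le R\le R_c-t$, then $t\le R_c-R\le f/2$. Equations (\ref{cell}) and (\ref{V}), with sums over the cells $B$, give
\[
H^R(n)-H^R(\chi^1)\ge\sum_B|B|\Bigl[\frac{V_B}2-(R_c-R)(u_B-f)\Bigr]-\eps N\ge t\sum_B|B|(u_B-f)^2-\eps N .
\]
Typically the left side is at most $\eps N$. Then $\sum_B|B|\,|u_B-f|\le\eps N$, so few blocks are silent. It also follows that $H^{R_c}(n)\le\eps N$, so by Lemma~\ref{l3} few blocks are undecided. This proves (i) for these $R$, and the first claim of (ii).

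To finish (i), let $|R-R_c|\le t$. By hypothesis $\Gamma\le C\alpha$. Giving the whole ring one label yields a free energy at most $N\min(\varphi_0,\varphi_1)+C\sqrt\rho\,\ell$. On the other hand, since $\sum_j\sqrt{L_j/L_*}\le\sqrt{(w+1)\Gamma}$,
\[
G(\omega)\ge N\min(\varphi_0,\varphi_1)+\ell\bigl[w/C+\psi q'/8-C\sqrt\rho\,(w+1)\bigr].
\]
For small $\rho$, typically $w=0$ and $q=q'\le C_\rho$. All but a bounded number of blocks then carry the same label.

In (ii) we have $R<R_*$, so $\varphi_1<\varphi_0$. Using $\mathcal T\ge(k-1)\tau_1-\eps w$ and $w\le4Q+4\Gamma$, we get
\[
G(\omega)\ge\varphi_1N+\ell\bigl[\tau_1(Q-\Gamma-1)-C\sqrt\rho\,(Q+1+\Gamma)\bigr].
\]
For a trial state, use one pattern on the whole ring if $\Gamma\le3$. Otherwise, tile the ring with intervals of length $L_*$, rounded to whole blocks, separated by walls and carrying their best labels. Prolong the last interval over the remainder, at a cost of at most $C\sqrt{L_*\log N}\le C\ell$. As in Proposition~\ref{p2}, the free energy is at most $\varphi_1N+\ell[-\tau_1\Gamma+C+C\sqrt\rho\,\Gamma]$. Comparing the two bounds gives $Q\le C+C\sqrt\rho\,\Gamma$ typically.
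\end{proof}

\section{Discussion}

The theorems qualify the criterion proposed in \cite{KK}. A mismatch of activity does produce localized retrieval when it is imposed as a constraint. At long range, a term linear in the activity only selects one of two uniform phases. This concerns equilibrium, and it does not exclude metastable bumps at fixed threshold, such as zero-temperature simulations may find. At short range a mismatch is not needed for spatially structured retrieval, since the disorder alone breaks the ring into domains.

Theorem~\ref{t2} shows that the capacity for localized retrieval is at least proportional to $d$, as predicted for threshold-linear units in \cite{RT2}. The admissible load does not deteriorate as $\ell/N\to0$, although the wall energy that holds the bump together becomes negligible compared with the total crosstalk.

The regularity of the domains comes from the large number of patterns. In random-field chains with two phases, the domain lengths remain random on the Imry--Ma scale \cite{COP,CGH}. Here each interval chooses the best of $p$ patterns, and its gain $\kappa\sqrt{2L\log p}$ is deterministic to leading order. The gain per site, net of one wall, is largest at $L=L_*$. For sparse codes, Theorem~\ref{t3}(ii) thus establishes the changes of pattern anticipated in \cite{BGP}, and it gives their spacing.

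The results have several limits. The constant $\alpha$ is not explicit, and $L_*$ is sharp only up to an error that vanishes with $\alpha$. Long-range rewired connections, and thresholds $R<\frac12-f$, are not treated. For $k\ge2$ we do not decide whether the retrieving domains touch or are separated by silent regions.

The unbiased case $f=\frac12$ is also not covered, so the theorems do not contain those of \cite{BGP}. The obstacle there is real. At $f=\frac12$ the conjunction $\chi_i^1\chi_i^2$ of two patterns has $V_B\approx0$, so the last assertion of Lemma~\ref{l2} fails and a third, mixed phase competes with the bump.

\section{Conclusion}

For a binary Hebbian ring with a sparse code, at small extensive load and low temperature, the equilibrium geometry of retrieval is governed by one number, $\Lambda\asymp N\log N/\ell^2$. With the activity fixed below that of the patterns, the network has a single bump for $\Lambda$ below $\Lambda_1=(1+\sqrt2)^2/4$, up to the stated tolerance. It gains one domain at each later value $\Lambda_k$, and for large $\Lambda$ its active region is a mosaic of memories of nearly equal size. For small $\Lambda$, each stored pattern has a long-lived bump under the constraint, while no fixed threshold $R\ge\frac12-f$ produces a bump in equilibrium.

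\end{document}
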